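# A Few Extra Slots Make Index Eviction Near-Optimal in Miss Probability for Independent Stationary Requests

Claude

*Autonomous unpublished manuscript*

The hazard rate bound of Panigrahy, Nain, Neglia and Towsley gives the best hit probability of a cache that may prefetch at no cost. Most caches load an object only when it is requested. We study such caches when objects are requested according to independent stationary point processes with known hazard rates. Each object receives an index computed from its own history, and the policy evicts the object of lowest index. For equal size objects, we prove that the long-run miss probability of this policy with $B+k$ slots is at most $1+2/(k+2)$ times that of the best non-anticipative on-demand policy with $B$ slots. The factor does not depend on $B$, on the catalog, on the request laws, or on how small the miss probability is. The comparison goes through an explicit upper bound on the hit probability. When hazard rates decrease between requests, the same guarantee holds against policies that prefetch for free. Against those policies, both the factor $2$ at $k=0$ and the order $1/k$ are best possible. We also treat variable size objects, and obtain the exact asymptotics of the optimal miss probability for renewal traffic of a common shape with Zipf exponent above one.

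## 1 Introduction

The load that a cache passes to the servers behind it is proportional to its *miss probability*. Hit probabilities of 99% and 99.9% are close, yet they leave loads that differ by a factor of ten. A guarantee for a caching policy is therefore most informative when it bounds the relative error in the miss probability. The natural benchmark is the best policy that works under the same restrictions as a real cache. It should be *non-anticipative*, meaning that it does not see future requests, and *on-demand*, meaning that it loads an object only when that object is requested.

### 1.1 Known bounds and guarantees

Bélády's algorithm [2] bounds this benchmark by dropping the first restriction. The hazard rate (HR) rule of Panigrahy et al. [1] drops the second: at every instant it holds the $B$ objects most likely to be requested. Either relaxation can be loose, and [1] leaves the prefetching cost of hazard rate based policies as an open question.

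Two other approaches are known for independent request processes. The first imposes the capacity constraint only on average, which leads to timer policies and large-system limits [6, 7]. This relaxation can underestimate the optimal miss probability by an unbounded factor (Remark 1).

The second is due to Lund, Phillips and Reingold [3]. Their dominating distribution and median algorithms incur at most $2$ and $4$ times the optimal number of misses [4], and both analyses are tight in their respective models [5]. These results still leave a factor of two undetermined. *Can a simple policy, and a formula, come within $1+\varepsilon$ of the optimal miss probability, whatever the scale of the system?*

### 1.2 Our Approach: Index eviction with a few extra slots

We replace the hazard rate of each object by the running minimum of its Gittins index [8, 9]. On a miss, our policy, called GI, discards the object of lowest index. Ranking the objects by this index also gives a lower bound $\underline m(B)$ on the miss probability of every non-anticipative on-demand policy.

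The index is classical. The new step is the analysis of the policy. An object discarded from a cache of size $B+k$ is outside the top $B+k$ at that moment. Its next request is already counted by $\underline m(B)$ unless the object has climbed back into the top $B$. Its own index cannot rise, so such a climb must come from fluctuations of the other objects. We show that these fluctuations are diffusive, without any Markov or mixing assumption.

All our results concern long-run averages for independent stationary request processes with known hazard rates. They are as follows.

1. For equal size objects, GI with $B+k$ slots has miss probability at most $\bigl(1+\frac{2}{k+2}\bigr)\underline m(B)$ (Theorem 1). Thus 200 extra slots bring it within 1% of the optimum for $B$ slots, for every $B$.
2. With no extra slot, GI is always within a factor $2$ of optimal. Among the cache sizes whose optimal miss probability is at least $m_0$, it is within $1+\varepsilon$ at all but $O(\varepsilon^{-2}\log(2/m_0))$ of them (Corollary 1).
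3. For variable size objects, extra room for $8/\varepsilon$ objects of maximal size gives a factor $1+\varepsilon$ in byte miss probability, for $0<\varepsilon\le1$. General miss costs are also covered, with extra room that depends on the spread of sizes and costs (Theorem 2).
4. When hazard rates decrease between requests and sizes are equal, $\underline m$ is the miss probability of the HR rule, and that rule prefetches no more often than it misses (Theorem 3). The worst-case loss from forbidding prefetching is then exactly a factor $2$ with no extra slot, and $1+\Theta(1/k)$ with $k$ extra slots (Theorems 3 and 4).

Section 2 treats equal size objects and Section 3 variable size objects. Section 4 specializes the results to particular request processes, and Section 5 discusses tightness. Section 6 reviews earlier work and Section 7 concludes. Three proofs are deferred to the Appendix.

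## 2 Equal Size Objects

### 2.1 Request processes and policies

There are $n$ objects of size one. Requests to object $i$ form a stationary simple point process on $\mathbb R$, with infinitely many points and intensity $\lambda_i\in(0,\infty)$. The $n$ processes are independent, and $\Lambda=\sum_i\lambda_i$.

Given the history of object $i$ up to one of its requests, we assume that the next inter-request time has a density. In other words, the hazard rate exists. This conditional law may depend on the whole history of the object. We use Campbell's formula and the Palm inversion formula in their standard forms [13].

A policy starts at time $0$. It knows the laws of the processes and all past requests, and it may randomize. It is *on-demand* if an object can enter the cache only at a request to that object. It may decline to store the requested object. The miss probability of a policy $\pi$ with $B$ slots is
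$$
m^\pi(B)=\limsup_{t\to\infty}\frac{\mathbb E[\text{number of misses in }(0,t]]}{\Lambda t}.
$$
Let $m^*(B)$ be the infimum over on-demand policies. The miss probability $m^{HR}(B)$ of the HR rule is the optimum when objects may be loaded at any time for free [1, 6].

For a stationary process $Z$, write $\rho_i[Z]$ for the expected sum, over the requests to $i$ in $(0,1]$, of the value of $Z$ just before the request. When $Z$ is the indicator of a condition, we write only the condition.

### 2.2 The index

Let $X$ be an inter-request time with a continuous distribution function $F$ and a finite mean, and put $\bar F=1-F$. Holding an object up to age $a$ uses an expected time $u(a)=\int_0^a\bar F$ and yields a hit with probability $F(a)$.

Define the continuous function $\Phi$ on $[0,\mathbb EX]$ by $\Phi(u(a))=F(a)$, and let $\Psi$ be its least concave majorant. The two functions agree at both endpoints, and $\Psi$ is affine near every point where $\Psi>\Phi$. For $\bar F(a)>0$, set
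$$
g_F(a)=\Psi'_+(u(a)).
$$
This function is nonnegative, nonincreasing and right-continuous. It can be infinite only at $a=0$.

The derivative of $\Phi$ at $u(a)$ is the hazard rate at age $a$. Hence $g_F$ equals the hazard rate when the latter is nonincreasing. In general, $g_F$ is the running minimum of the Gittins index $\sup_{b>a}(F(b)-F(a))/\int_a^b\bar F$, although we do not need this description.

**Lemma 1 (Properties of the index).**

(i) If $\bar F(a)>0$, then $\mathbb E\bigl[\int_a^X g_F\,\big|\,X>a\bigr]\le1$.

(ii) For every Borel set $A$, $\ \mathbb P(g_F(X)\in A)=\mathbb E\int_0^X g_F(a)\mathbf 1(g_F(a)\in A)\,da$.

*Proof.* For (i), note that
$$
\int_a^\infty g_F\bar F=1-\Psi(u(a))\le1-\Phi(u(a))=\bar F(a).
$$
In (ii), both sides are probability measures in $A$, so it suffices to take $A=(\theta,\infty]$. The set $\{g_F>\theta\}$ is an interval $[0,a_\theta)$. The two sides then equal $\Phi(u(a_\theta))$ and $\Psi(u(a_\theta))$. Either $u(a_\theta)$ is an endpoint of $[0,\mathbb EX]$, or $\Psi$ is not affine near it. In both cases the two values agree. ∎

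The *index* of object $i$ at time $t$ is $g_i(t)=g_F(t-\tau)$. Here $\tau\le t$ is the latest request to $i$, and $F$ is the conditional law of the next inter-request time given the history of $i$ up to $\tau$. The processes $g_i$ are stationary and independent, and $g_i$ can increase only at requests to $i$. Ties between indices always go to the object with the larger label.

**Policy GI.** On a miss, add the requested object, with its updated index. If the capacity is exceeded, discard the object of lowest index, which may be the one just added.

### 2.3 Upper Bound on the Hit Probability for On-Demand Policies

Let $N_i(t)$ be the number of objects ranked above $i$ at time $t$. At a request to $i$, "just before" refers to the values $g_i(t-)$ and $g_j(t)$, $j\ne i$. Variables without a time argument are taken at time $0$. Put $S_\theta=\sum_i\mathbf 1(g_i>\theta)$, a sum of independent Bernoulli variables, and define
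$$
\underline m(B)=\frac1\Lambda\,\mathbb E\sum_i g_i\mathbf 1(N_i\ge B)=\frac1\Lambda\int_0^\infty\mathbb E(S_\theta-B)^+\,d\theta. \tag{1}
$$
Thus $\Lambda\underline m(B)$ is the expected sum of all indices but the $B$ largest.

**Lemma 2 (Index and request rate).** For every $i$ and $b$, $\ \rho_i[N_i\ge b]=\mathbb E[g_i\mathbf 1(N_i\ge b)]$.

*Proof.* Apply Lemma 1(ii) conditionally on the history at a request to $i$, and use the Palm inversion formula. This shows that the requests to $i$ with $g_i(t-)\in A$ have intensity $\mathbb E[g_i\mathbf 1(g_i\in A)]$.

Now condition on the trajectories of all other objects, which does not change the law of object $i$. The condition $N_i\ge b$ at time $t$ becomes $g_i(t-)\in A_t$ for a deterministic set $A_t$. Apply Campbell's formula and average over the other objects. ∎

Taking $b=0$ gives $\mathbb Eg_i=\lambda_i$, so $\underline m(0)=1$. By (1), $\underline m$ is nonincreasing and convex.

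**Lemma 3 (The bound).** $m^{HR}(B)\le\underline m(B)\le m^*(B)$.

*Proof.* By Lemma 2, $\underline m(B)$ is the miss probability of the prefetching rule that always holds the $B$ largest indices. This gives the first inequality.

Fix an on-demand policy. Split the time during which $i$ is absent into periods, each ending at the next request to $i$. A period starts at time $0$ or when $i$ is discarded or declined, so it starts at a stopping time. By independence, the current inter-request time of $i$ at that moment has its law $F$ conditioned on exceeding the current age. By Lemma 1(i), the integral of $g_i$ over the period has conditional mean at most one.

Every period ends with a miss, and at most one is unfinished at time $t$. Therefore
$$
\mathbb E\int_0^t g_i(s)\mathbf 1(i\text{ is absent at }s)\,ds\le1+\mathbb E[\text{misses of }i\text{ in }(0,t]]. \tag{2}
$$
At most $B$ objects are present at any time. Summed over $i$, the left side is therefore at least $t\Lambda\underline m(B)$. Divide by $\Lambda t$ and let $t\to\infty$. ∎

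So $1-\underline m(B)$ is an upper bound on the hit probability of on-demand policies, and it never exceeds the HR bound.

**Remark 1.** The fluctuations of $S_\theta$ in (1) cannot be neglected. Take $2B$ renewal processes with hazard rate $L>1$ up to age $\tau=\ln(1+L)/L$, and $1$ afterwards. Each object has age below $\tau$ half of the time. The timer policy that keeps every object until age $\tau$ uses $B$ slots on average and has miss rate $B$. By (1) and Lemma 3, an on-demand cache with even $2B-1$ actual slots has miss rate at least $(L-1)4^{-B}$, which is unbounded in $L$. No comparison with the average-capacity relaxation can therefore yield Theorem 1.

### 2.4 Number of Misses under Priority Eviction

We first analyze indices that take finitely many values. Call $\xi_1,\dots,\xi_n$ *step priorities* if:

- the pairs (requests to $i$, $\xi_i$) are stationary and mutually independent;
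- each $\xi_i$ is right-continuous, takes finitely many values, and increases only at requests to $i$;
- different objects have disjoint sets of values.

The jumps of each $\xi_i$ then have finite intensity. Almost surely, no two objects have a jump or a request at the same time.

In this subsection, ranks refer to these priorities. For $i\neq j$, put
$$
N_i=\sum_{l\ne i}\mathbf 1(\xi_l>\xi_i),\qquad N_i^j=N_i-\mathbf 1(\xi_j>\xi_i),\qquad r(b)=\sum_i\rho_i[N_i\ge b].
$$
Say that $j$ *rises past* $i$ when a jump of $\xi_j$ takes it from below $\xi_i$ to above $\xi_i$. Define *falls past* in the same way. Let $\mathrm{Up}_{ij}[H]$ and $\mathrm{Down}_{ij}[H]$ be the expected sums of $H(t)$ over the times $t\in(0,1]$ of these two kinds of event.

**Lemma 4 (Balance).** If the bounded process $H$ is determined by the objects other than $j$, then $\mathrm{Up}_{ij}[H]=\mathrm{Down}_{ij}[H]$. Moreover, for every $b\ge1$,
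$$
\sum_{i\ne j}\mathrm{Down}_{ij}[N_i^j=b-1]\le r(b), \tag{3}
$$
where the sum is over ordered pairs.

*Proof.* The upcrossings and downcrossings of a fixed level $x$ by $\xi_j$ alternate. They therefore form stationary point processes with a common intensity $a_j(x)$. Condition on all objects other than $j$. By Campbell's formula, both sums have conditional mean $\int_0^1H(t)\,a_j(\xi_i(t))\,dt$.

In (3) we may thus replace Down by Up. Object $j$ can rise only when it is requested. At that time at most one $i$ has $N_i^j=b-1$, namely the $b$-th highest object other than $j$. If $j$ rises past that object, then $N_j\ge b$ just before the request. ∎

Call a request to $i$ at time $t$ *exposed at level $c$* if $N_i(s)\ge c$ for some $s\in[\tau,t)$, where $\tau$ is the previous request to $i$. The next lemma is the main step of the paper.

**Lemma 5 (Rate of exposed requests).** For step priorities and integers $B\ge1$ and $k\ge0$, the total rate of requests exposed at level $B+k$ is at most $\bigl(1+\frac2{k+2}\bigr)r(B)$.

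*Proof.* Let $f(x)$ be the point of $[B-1,B+k]$ closest to $x$, and let $\tau_i(t)\le t$ be the latest request to $i$. Define
$$
M_i(t)=\max_{\tau_i(t)\le s\le t}f(N_i(s)),\qquad U_i(t)=M_i(t)-f(N_i(t)).
$$
Thus $U_i$ measures how far $i$ has climbed, within the band, from its worst rank since its last request.

Define $M_i^j$ and $U_i^j$ in the same way from $N_i^j$. These two processes do not depend on object $j$. Since $N_i^j\le N_i\le N_i^j+1$ at all times,
$$
M_i^j\le M_i\le M_i^j+1. \tag{4}
$$

Put $Q(x)=x(x+1)/2$. The process $Q(U_i)$ is bounded, stationary and piecewise constant, so its jumps in $(0,1]$ sum to zero in expectation. They are of three kinds.

*(a) A request to $i$.* Then $U_i$ returns to $0$, and the jump is $-Q(U_i(t-))$.

*(b) Any other jump of $\xi_i$.* Then $\xi_i$ decreases, so $N_i$ does not decrease and $U_i$ does not increase.

*(c) Some object $j$ rises or falls past $i$.* This matters only if the indicator $I=\mathbf 1(B-1\le N_i^j\le B+k-1)$ equals one. In that case let $V=M_i(t-)-N_i^j(t)$. By (4), $U_i^j\le V\le U_i^j+1$.

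- If $j$ falls, $U_i$ moves from $V-1$ to $V$. The jump of $Q(U_i)$ is $V\le U_i^j+1$.
- If $j$ rises, $U_i$ moves from $V$ to $(V-1)^+$. The jump of $Q(U_i)$ is $-V\le-U_i^j$.

Adding the three contributions gives
$$
\rho_i[Q(U_i)]\le\sum_{j\ne i}\Bigl(\mathrm{Down}_{ij}[I\,U_i^j]-\mathrm{Up}_{ij}[I\,U_i^j]+\mathrm{Down}_{ij}[I]\Bigr).
$$
The process $I\,U_i^j$ does not depend on object $j$, so the first two terms cancel by Lemma 4. Summing over $i$ and using (3),
$$
\sum_i\rho_i[Q(U_i)]\le\sum_{b=B}^{B+k}r(b)\le(k+1)\,r(B). \tag{5}
$$

Just before an exposed request to $i$ we have $M_i=B+k$. Hence either $N_i\ge B$ or $U_i=k+1$. Requests of the first kind have total rate $r(B)$. By (5), those of the second kind have total rate at most
$$
\frac{(k+1)\,r(B)}{Q(k+1)}=\frac{2\,r(B)}{k+2}.\qquad∎
$$

### 2.5 Miss Probability of the Index Policy

**Theorem 1 (Near-optimality of GI).** For equal size objects and independent stationary requests as in Section 2.1, and for all integers $B\ge1$ and $k\ge0$,
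$$
m^{GI}(B+k)\le\Bigl(1+\frac2{k+2}\Bigr)\underline m(B)\le\Bigl(1+\frac2{k+2}\Bigr)m^*(B).
$$

*Proof.* With $B+k$ slots, GI discards an object only when it is the lowest of $B+k+1$ objects. Apart from the first request to each object, every miss is therefore exposed at level $B+k$.

Lemma 5 remains true when the indices $g_i$ replace the step priorities. This follows by rounding the indices, as shown in Appendix 8.1. By Lemma 2, $r(B)=\Lambda\underline m(B)$ for these indices. This proves the first inequality, and Lemma 3 gives the second. ∎

**Corollary 1 (No extra slots).** In the setting of Theorem 1:

(a) $\underline m(B)\le m^*(B)\le m^{GI}(B)\le2\underline m(B)$.

(b) $m^{GI}(B)-\underline m(B)\le\sqrt{8\,\underline m(B)(1-\underline m(B))/B}$.

(c) Let $\varepsilon,m_0\in(0,1]$. At most $\lceil6/\varepsilon\rceil\bigl(1+4\varepsilon^{-1}\ln(2/m_0)\bigr)$ sizes $B$ satisfy both $m^*(B)\ge m_0$ and $m^{GI}(B)>(1+\varepsilon)m^*(B)$.

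*Proof.* Part (a) is Lemma 3 together with the case $k=0$.

For (b), write $m=\underline m(B)$ and $v=(1-m)/B$. Convexity gives $\underline m(B-k)\le m+kv$ for $k<B$. Hence $m^{GI}(B)\le(1+\frac2{k+2})(m+kv)$. This also holds for $k\ge B$, since the right side is then at least one. With $x=k+2$ and $y=\sqrt{2m/v}$, the right side equals
$$
m+2vy+v\,\frac{(x-y)^2-4}{x}.
$$
Choose an integer $x\ge2$ with $|x-y|\le2$.

For (c), take $k=\lceil6/\varepsilon\rceil$ and note that $(1+\varepsilon/3)^2\le1+\varepsilon$. By Theorem 1 and (a), a size $B>k$ with the two stated properties satisfies
$$
\underline m(B-k)>(1+\varepsilon/3)\,\underline m(B),\qquad \underline m(B)\ge m_0/2.
$$
Each residue class modulo $k$ contains at most $\ln(2/m_0)/\ln(1+\varepsilon/3)\le4\varepsilon^{-1}\ln(2/m_0)$ such sizes. ∎

**Remark 2.** In classical paging the requested object must be stored. GI meets this requirement with one further slot, which holds a declined object until the next miss. Theorem 1 thus applies to that model with $B+k+1$ slots in place of $B+k$.

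## 3 Variable Size Objects

Now object $i$ is indivisible and has size $s_i>0$, and a miss on it costs $c_i>0$. The choices $c_i=s_i$ and $c_i=1$ correspond to the byte and object miss probabilities. GI ranks the objects by $c_ig_i/s_i$. After adding a missed object, it discards objects from the lowest upward until the rest fit.

Put
$$
\underline C(B)=\mathbb E\min\Bigl\{\sum_ic_ig_i(1-x_i):\ x\in[0,1]^n,\ \sum_is_ix_i\le B\Bigr\},
$$
$$
s=\max_is_i,\qquad \kappa=\max_i\frac{c_i}{s_i}\cdot\max_j\frac{s_j^2}{c_j}.
$$
For byte misses $\kappa=s$, and for object misses $\kappa=s^2/\min_is_i$.

**Theorem 2 (Variable sizes).** For the request processes of Section 2.1, every on-demand policy with capacity $B$ has long-run miss cost at least $\underline C(B)$ per unit time. For $K\ge4s$, GI with capacity $B+K$ has long-run miss cost at most $(1+8\kappa/K)\,\underline C(B)$ per unit time.

*Proof.* The first claim follows by multiplying (2) by $c_i$ and summing over $i$.

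For the second, let $N_i$ now be the total size of the objects ranked above $i$, and let $N_i^j$ omit object $j$. Put $r=\sum_ic_i\rho_i[N_i\ge B]$. The greedy solution of the fractional knapsack problem has $x_i=0$ whenever $N_i\ge B$. Lemma 2 holds with the same proof, so $r\le\underline C(B)$.

GI discards $i$ only if $N_i>B+K-s$. It therefore suffices to show that the requests exposed at level $B+K-s$ have cost rate at most $(1+8\kappa/K)\,r$. By Appendix 8.1, we may assume step priorities.

Let $f$ be the projection on $[B+s,\,B+K-s]$, an interval of length $D=K-2s\ge K/2$. Define $M_i$, $U_i$ and $U_i^j$ as in Lemma 5, and follow the jumps of $U_i^2/2$. Cases (a) and (b) are as before. In case (c), put
$$
\delta_{ij}=f(N_i^j+s_j)-f(N_i^j)\in[0,s_j],\qquad H=\delta_{ij}U_i^j-\delta_{ij}^2/2.
$$
Neither depends on the trajectory of $j$. The quantity $V=M_i(t-)-f(N_i^j)$ lies in $[U_i^j,\,U_i^j+s_j]$.

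- If $j$ falls past $i$, then $U_i$ moves from $V-\delta_{ij}$ to $V$. The jump is at most $H+s_j\delta_{ij}$.
- If $j$ rises past $i$, then $U_i$ moves from $V$ to $(V-\delta_{ij})^+$. The jump is at most $-H$.

The first part of Lemma 4, applied to $H$ and to $\delta_{ij}$, gives
$$
\sum_ic_i\,\rho_i[U_i^2/2]\le\sum_js_j\sum_{i\ne j}c_i\,\mathrm{Up}_{ij}[\delta_{ij}]. \tag{6}
$$

Consider a request to $j$. If $\delta_{ij}>0$, the interval $[N_i^j,\,N_i^j+s_i)$ lies in $[B,B+K]$. These intervals are disjoint for different $i$, so
$$
\sum_{i\neq j}c_i\delta_{ij}\le s_jK\max_i(c_i/s_i).
$$
Moreover, $j$ can rise past such an $i$ only if $N_j\ge B$ just before the request. The right side of (6) is thus at most $\kappa Kr$.

An exposed request has $N_i\ge B$ or $U_i=D$. The cost rate of exposed requests is therefore at most $r+2\kappa Kr/D^2\le(1+8\kappa/K)\,r$. ∎

## 4 Specific Request Arrival Processes

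Objects have equal size in this section and the next.

### 4.1 Renewal Processes

If object $i$ has independent inter-request times with law $F_i$, its index depends only on its age. GI then needs only the laws and the ages of the cached objects. The Bernoulli variables in (1) have means
$$
\mathbb P(g_i>\theta)=\lambda_i\int_0^\infty\bar F_i(a)\,\mathbf 1(g_{F_i}(a)>\theta)\,da,
$$
so the bound is a one-dimensional integral and requires no simulation.

If every $F_i$ has a nondecreasing hazard rate, then $\Phi$ is convex and $g_i\equiv\lambda_i$. By Lemma 3, keeping the $B$ most popular objects is then exactly optimal among on-demand policies. For such traffic, which includes the uniform inter-request times simulated in [1], the gap between this static policy and the HR bound is entirely due to prefetching.

### 4.2 Decreasing Hazard Rates

Suppose that the hazard rate of each object is nonincreasing between its requests. This covers the exponential, generalized Pareto, hyperexponential and Gamma laws simulated in [1]. It also covers on-off Poisson traffic with exponential periods and an unobserved state, which is a hyperexponential renewal process [18].

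Here $g_i$ is the hazard rate, and GI evicts the object of lowest hazard rate. We break ties in the HR rule by label. A *prefetch* is an entry of an object into the cache at a time when that object is not requested.

**Theorem 3 (Prefetching under decreasing hazard rates).** Under this assumption and those of Section 2.1:

(a) $m^{GI}(B+k)\le\bigl(1+\frac2{k+2}\bigr)m^{HR}(B)$ for all $B\ge1$ and $k\ge0$.

(b) The rate of prefetches of the HR rule is at most its miss rate.

*Proof.* Since $g_i$ is the hazard rate, $\underline m=m^{HR}$. Part (a) is then Theorem 1.

For (b), first take step priorities. Between its own requests, $i$ enters the top $B$ only when some $j$ falls past it while $N_i^j=B-1$. By (3), these events have total rate at most $r(B)$. Appendix 8.1 transfers this inequality to the hazard rates, for which $r(B)=\Lambda m^{HR}(B)$. ∎

For this class of traffic, Theorem 3 answers the question about prefetching cost raised in [1].

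### 4.3 Zipf Popularities

Let object $i$ have independent inter-request times distributed as $i^\alpha X$, where $\alpha>1$ and $X$ has a density and mean one. Let $\gamma$ be the stationary index of the renewal process with inter-request time $X$, and let $\zeta$ be the Riemann zeta function.

**Proposition 1 (Optimal miss probability under Zipf's law).** As $B\to\infty$ with $n/B\to\infty$,
$$
m^*(B)\sim m^{GI}(B)\sim\bigl(\mathbb E\gamma^{1/\alpha}\bigr)^\alpha\,\frac{B^{1-\alpha}}{(\alpha-1)\,\zeta(\alpha)}.
$$

The proof is in Appendix 8.2. The last fraction is the asymptotic miss probability of the static policy. The factor $(\mathbb E\gamma^{1/\alpha})^\alpha\le1$ is therefore exactly what an on-demand cache can gain from temporal locality.

## 5 Tightness of the Guarantees

**Theorem 4 (Tightness).** Each of the following holds for suitable independent stationary renewal processes.

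(a) The ratio $m^{GI}(1)/m^*(1)$ is arbitrarily close to $2$.

(b) Hazard rates are nonincreasing, and $m^*(1)/m^{HR}(1)$ is arbitrarily close to $2$. This remains true if the on-demand policy knows all future requests.

(c) For any given $k\ge0$, hazard rates are nonincreasing and
$$
m^*(B+k)\ge\Bigl(1+\frac c{k+1}\Bigr)m^{HR}(B)
$$
for some $B$. Here $c>0$ is an absolute constant.

The proof is in Appendix 8.3. By (b) and (c), no on-demand policy improves the constant in Theorem 3(a) at $k=0$, or its order in $k$.

In the simulations of [1], the HR bound is tighter than Bélády's under decreasing hazard rates. Part (b) shows that this can fail. By Theorem 3, however, the offline optimum with optional admission never has more than twice the miss probability of the HR rule for such traffic.

## 6 Related Literature

Keeping the most popular objects is optimal for independent references [17]. Karlin, Phillips and Raghavan [19] studied approximation of the optimal online policy for Markov requests. Lund et al. [3] gave constant factors for more general sources, including independent inter-request times. Pabbaraju and Vakilian [4] sharpened these factors to $2$ and $4$, and Vakilian [5] proved matching lower bounds for the two algorithms. Those guarantees hold over every finite horizon and use no extra slots. Theorem 1 needs stationarity and independence, and in return its factor tends to one with a number of extra slots that does not depend on the instance.

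Resource augmentation goes back to Sleator and Tarjan [14], whose bounds against the offline optimum need extra space proportional to the cache size. Corollary 1(c) is in the spirit of Young's loose competitiveness [15].

Ferragut, Rodríguez and Paganini [7] optimized timer policies under an average capacity constraint, and showed that the shape of the hazard rate decides whether timers improve on static caching. This is the relaxation that Whittle [20] used for restless bandits. Carrasco, Ferragut and Paganini [6] derived the large-scale limit of the HR rule and showed that timers attain it for decreasing hazard rates. Theorem 3 is a counterpart for finite systems with a hard capacity constraint. Jelenković [16] obtained the Zipf asymptotics of LRU for independent references.

The index is due to Gittins [8], and Lemma 3 adapts Weber's prevailing charge argument [9]. Ranking objects by expected hits per unit of space and time appears in the profit rates of Bilardi and Versaci [10], in lease caches [11], and in LHD [12]. We claim no novelty for that idea. The proof of Lemma 5 combines the rate conservation principle [13] with a leave-one-out step like those used in the study of algorithmic stability [21]. To our knowledge, that lemma and the guarantees derived from it are new.

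## 7 Conclusion

For independent stationary requests and equal sizes, the integral (1) determines the optimal on-demand miss probability up to a factor $1+\varepsilon$ and $2/\varepsilon$ slots, and evicting the lowest index achieves it to the same accuracy. When hazard rates decrease, the HR bound itself is attainable to this accuracy without prefetching.

Our proofs do not cover two models considered in [1]: objects modulated by a common environment, and shot noise traffic. Extending Lemma 5 to them is a natural next step. The best constant in Theorem 1 for $k\ge1$ also remains open.

## 8 Appendix

### 8.1 From step priorities to indices

For a positive integer $L$, define
$$
\xi_i^L(t)=\min\{\lceil Lg_i(t)\rceil,\,L^2\}+\frac{i}{n+1}.
$$
In Section 3, use $c_ig_i/s_i$ in place of $g_i$. These are step priorities. At any given instant and for all large $L$, they order the objects exactly as the indices do, ties included. We use two consequences.

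First, conditional inter-request laws are continuous. Almost surely, then, no request occurs at an age where the index or one of its countably many roundings is discontinuous. So the rank just before each request agrees with the true rank for all large $L$. By bounded convergence, each rate $\rho_i[N_i\ge b]$ for $\xi^L$ converges to the corresponding rate for the indices.

Second, exposure of a request is witnessed by a single instant. A request exposed under the indices is therefore exposed under $\xi^L$ for all large $L$. By Fatou's lemma, the rate of exposed requests is at most the lower limit of the rates under $\xi^L$. This extends Lemma 5, and the corresponding bound in Section 3, to the indices.

Likewise, a prefetch of $i$ is witnessed by two instants in one inter-request interval of $i$, with $i$ outside the top $B$ at the first and inside at the second. Any finite family of such witnesses persists for large $L$. Fatou's lemma then gives Theorem 3(b). ∎

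### 8.2 Proof of Proposition 1

By scaling, $g_i$ has the law of $i^{-\alpha}\gamma$. Put $w=\mathbb E\gamma^{1/\alpha}$, which lies in $(0,1]$ because $\mathbb E\gamma=1$. Then
$$
w\theta^{-1/\alpha}-1\le\sum_{i\ge1}\mathbb P(i^{-\alpha}\gamma>\theta)\le w\theta^{-1/\alpha}.
$$
Jensen's inequality in (1) gives
$$
\Lambda\underline m(B)\ge\int_0^\infty\bigl(w\theta^{-1/\alpha}-B-1\bigr)^+d\theta-\sum_{i>n}i^{-\alpha}\ge\frac{w^\alpha(B+1)^{1-\alpha}-n^{1-\alpha}}{\alpha-1}.
$$
A sum of independent Bernoulli variables is dominated in convex order by a Poisson variable with the same mean. Hence, for $B>\alpha$,
$$
\Lambda\underline m(B)\le\sum_{j>B}\int_0^\infty\mathbb P\bigl(\mathrm{Poisson}(w\theta^{-1/\alpha})\ge j\bigr)d\theta
=w^\alpha\sum_{j>B}\frac{\Gamma(j-\alpha)}{\Gamma(j)}
=\frac{w^\alpha\,\Gamma(B+1-\alpha)}{(\alpha-1)\,\Gamma(B)}.
$$
Both bounds are asymptotic to $w^\alpha B^{1-\alpha}/(\alpha-1)$, and $\Lambda\to\zeta(\alpha)$. Finally, apply Lemma 3 at size $B$, and Theorem 1 at size $B-k$ with $k=\lfloor\sqrt B\rfloor$ extra slots. ∎

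### 8.3 Proof of Theorem 4

**(a)** Take two objects and a small $\delta>0$. Inter-request times of object 1 are uniform on $[1-\delta,1]$, so its index is a constant in $(1,2)$. Those of object 2 are uniform on $[0,\delta/2]$ with probability $\delta$. Otherwise they are uniform on $[1+\delta,1+2\delta]$, and we call them *long*. The index of object 2 is at least $2$ before age $\delta/2$, and equals $1/(1+\delta)$ afterwards.

At the start of a long interval, GI holds object 2. The interval contains a request to object 1 after age $\delta/2$. The first such request is a miss and evicts object 2, so the interval also ends with a miss. The miss rate of GI is therefore at least $2(1-\delta)\lambda_2$. Always keeping object 1 gives miss rate $\lambda_2$.

**(b)** Object 1 is Poisson with rate one. Object 2 has hazard rate $L^2$ up to age $\tau=(\ln L)/L^2$, and $1/L$ afterwards. Call an inter-request interval of object 2 *long* if it exceeds $\tau$, and *short* otherwise. Long intervals occur at rate $\nu=\lambda_2/L$.

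The HR rule misses object 2 at the end of each long interval. It misses object 1 only while object 2 has age below $\tau$, which is a fraction at most $\lambda_2/L^2$ of the time. Its miss rate is thus at most $(1+1/L)\nu$.

With probability tending to one as $L\to\infty$, a long interval $J$ contains at least two requests to object 1 and is followed by a short interval $J'$ that contains none. Let $I$ and $I'$ be the inter-request intervals of object 1 that start at its last two requests in $J$. Then $I\subset J$ and $J'\subset I'$.

An on-demand hit requires holding the object throughout the preceding interval. With one slot, each of the two nested pairs therefore forces a miss, even if the future is known. Pairs arising from different $J$ share no interval. The miss rate is thus at least $(2-o(1))\nu$.

**(c)** Take $q$ Poisson objects of rate one. Add $q$ renewal objects with hazard rate $2$ before age one and $1/2$ afterwards. Call a renewal object *young* before age one, and let $p$ be the stationary probability of being young. Put $B=q+\lceil pq\rceil$, and let $Y(t)$ be the number of young objects minus $\lceil pq\rceil$. By (1), the HR rule has miss rate
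$$
\mu=\tfrac12(2q-B)+\tfrac12\mathbb EY^+\le q.
$$

Fix an on-demand policy with $B+k$ slots. Let $H(t)$ count its absent Poisson objects and $H'(t)$ its absent young objects. There are $B+Y$ Poisson or young objects, so $H+H'\ge Y-k$. This implies
$$
H+H'\ge Y^+-k+H\,\mathbf 1(Y\le0).
$$
The hazard rates of the absent objects sum to at least $\frac12(2q-B-k)+\frac12(H+H')+H'$. The expected miss rate at time $t$ is therefore at least
$$
\mu-k+\tfrac12\mathbb E\bigl[H(t)\mathbf 1(Y(t)\le0)\bigr]+\mathbb EH'(t).
$$

A Poisson object that is absent at time $t-1$ remains absent at time $t$ if it is not requested in between. That event has probability $e^{-1}$, independently of the past and of $Y(t)$. Since $H\ge Y^+-k-H'$,
$$
\mathbb E\bigl[H(t)\mathbf 1(Y(t)\le0)\bigr]\ge e^{-1}\Bigl(\mathbb E\bigl[Y(0)^+\mathbf 1(Y(1)\le0)\bigr]-k-\mathbb EH'(t-1)\Bigr).
$$
Averaging over $t$, the long-run miss rate is at least
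$$
\mu-2k+\frac1{2e}\,\mathbb E\bigl[Y(0)^+\mathbf 1(Y(1)\le0)\bigr].
$$

By the central limit theorem, $(Y(0),Y(1))/\sqrt q$ converges to a centered Gaussian pair with equal positive variances. Its correlation is below one, because an object can be young at time $0$ and not at time $1$. The last term is therefore at least $c_1\sqrt q$ for large $q$, with an absolute constant $c_1>0$.

Take $q=A^2(k+1)^2$ for a large absolute integer $A\ge3/c_1$. The miss rate then exceeds $\mu$ by at least
$$
k+1\ge\frac{\mu}{A^2(k+1)}.\qquad∎
$$
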